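# ISOMAP Without Neighborhoods: Shortest Paths Through Uniformly Sampled Distances Unfold a Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** ISOMAP is designed for distances between near neighbors. It is also used to initialize distance learning models whose observed pairs are sampled uniformly at random. We study its output in that setting, for $n$ evenly spread points on a manifold isometric to a convex body in $\mathbb R^r$, $r\ge2$. When the average degree lies between $(\log n)^{r/2}$ and $(\log n)^r$, shortest paths overestimate typical distances by an unbounded factor. We prove that ISOMAP nevertheless recovers the intrinsic coordinates, shrunk by exactly $\sqrt{r/(r+1)}$. The reason is a Pythagorean law: a squared path length is asymptotically a diverging constant plus $r/(r+1)$ times the squared geodesic distance. Both exponents are optimal. With more observations, ISOMAP reduces to principal component analysis and no longer unfolds. At the lower end, it converges to a spectral embedding by the logarithm of the Dirichlet heat kernel, which distorts even a flat cube. We also find the limiting distance at the threshold of Frieze and Pegden for randomly embedded random graphs.

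## 1 Introduction

This paper asks what ISOMAP computes when its neighborhood graph is replaced by a Bernoulli random graph. One expects it to fail for two reasons. Almost every observed pair is far apart, which creates shortcuts across the manifold. Moreover, a sparse random graph has no nearly straight paths between typical points. We show that, over a range of sample sizes, shortest paths avoid the shortcuts and their excess length is removed by double centering. The next three subsections give the origin of the question and the closest earlier work.

### 1.1 Shortest Paths as Initial Estimators

Ding and Qi (2014) learn a Euclidean distance matrix (EDM) by a convex model that uses the leading eigenvectors of an initial estimator. Their theory concerns the uniform sampling rule, and their initial estimator in practice is ISOMAP. They report that this estimator is good under nearest neighbor sampling but poor on their social network data, and they attribute the difference to the shortest path distance. Their analysis takes the initial estimator as given. Its behavior under their own sampling rule is our subject.

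### 1.2 Guarantees in Manifold Learning and Distance Completion

The guarantees for ISOMAP (Tenenbaum et al., 2000) first show that shortest paths in a neighborhood graph approximate geodesics (Bernstein et al., 2000). They then apply perturbation bounds for classical multidimensional scaling (cMDS), as in Arias-Castro et al. (2020). In our main regime, the first step is false.

Under uniform sampling, completion methods recover a low rank EDM from few entries (e.g., Tasissa and Lai, 2019). Their target is the matrix of ambient distances, so they do not unfold a curved manifold.

### 1.3 Shortest Paths in Random Graphs

The closest work is Frieze and Pegden (2019), who place a Bernoulli graph with edge probability $p$ on $n$ random points of $[0,1]^r$. They prove that shortest paths approximate Euclidean distances if $np\gg(\log n)^r$. They also prove that typical path lengths diverge if $np\ll(\log n)^r/(\log\log n)^{2r}$.

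For independent edge weights, precise limit laws are known (Bhamidi and van der Hofstad, 2012; Bhamidi et al., 2017; Daly et al., 2023). The path length is a logarithmic term, plus a branching process limit at each endpoint, plus a Gumbel fluctuation. We borrow this structure, and the method of counting paths under an exponential change of measure. What has to be added is the dependence on the *positions* of the endpoints. It is of lower order, but it determines the embedding.

### 1.4 Main Contributions

Let $T_{ij}$ be the shortest path length, $d_{ij}$ the ambient distance and $g_{ij}$ the geodesic distance. Let $\omega_r$ be the volume of the unit ball, and put
$$
L=\log n,\qquad \beta=(r!\,\omega_r\,np)^{1/r},\qquad a=\frac L\beta,\qquad s=\frac{r+1}{r}\,\frac{L}{\beta^2},
$$
$$
F(a,g)=\max_{0\le\nu\le1}\Big\{g\nu+a(1-\nu^2)^{\frac{r+1}{2r}}\Big\}.\tag{1}
$$
For a manifold of unit volume we establish four regimes. The second and fourth are proved for flat data.

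| Average degree | Shortest paths | Output of ISOMAP |
|---|---|---|
| $np\gg L^r$ | $T_{ij}\approx d_{ij}$ | principal components of the ambient data |
| $np\asymp L^r$ | $T_{ij}\approx F(a,g_{ij})$ | cMDS of these distances |
| $L^{r/2}\ll np\ll L^r$ | $T_{ij}^2\approx a^2+\frac r{r+1}g_{ij}^2$ | intrinsic coordinates times $\sqrt{r/(r+1)}$ |
| $np\asymp L^{r/2}$ | heat kernel limit law | spectral embedding by the log heat kernel |

The third row is our main result. In that range ISOMAP unfolds a Swiss roll with no selection of neighbors and no tuning parameter other than $r$. The first row shows that observing more distances destroys this property. For flat data the first row is due to Frieze and Pegden. The second and third rows close the $\log\log n$ gap in their theorem and identify the limit at the threshold.

### 1.5 Organization and Notation

Section 2 states the assumptions, and Section 3 introduces the random walk behind the results. Section 4 contains the error bounds. Section 5 treats the critical sample size and the consequences for the model of Ding and Qi. Section 6 concludes. The proofs are in the appendices.

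We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $J=I-\mathbf 1\mathbf 1^T/n$. The average size of the entries of a matrix is measured by
$$\|A_{ij}\|_{(q)}=\Big(n^{-2}\sum_{i\ne j}|A_{ij}|^q\Big)^{1/q}.$$
Positive constants $c,C$ may change from line to line. They may depend on the manifold and on the constants in (3), but not on $n$ or the vertices considered. Throughout, $n$ is large, and "with high probability" means with probability tending to one.

## 2 Background

### 2.1 The Data and the Sampling Rule

Fix $r\ge2$ and a convex body $U\subset\mathbb R^r$ of volume one. The data points are $\phi(z_1),\dots,\phi(z_n)$, where $z_i\in U$ and $\phi$ maps $U$ into a Euclidean space. Thus $g_{ij}=|z_i-z_j|$ and $d_{ij}=|\phi(z_i)-\phi(z_j)|$.

**Assumption 1.** There are $c_\phi,C_\phi>0$ such that, for all $z,z'\in U$,
$$
\max\{c_\phi|z-z'|,\ |z-z'|-C_\phi|z-z'|^3\}\le|\phi(z)-\phi(z')|\le|z-z'|.
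$$

Every injective $C^2$ isometric immersion satisfies this, by compactness and because segments are mapped to curves of bounded curvature. We call the data *flat* if $\phi$ is the identity.

**Assumption 2.** There is a measurable map $\pi:U\to\{1,\dots,n\}$ whose fibers have volume $1/n$ and which satisfies $|z-z_{\pi(z)}|\le L^{-4}$.

Independent uniform points satisfy this with high probability, even with the bound $CL^{3/4}n^{-1/r}$ (García Trillos and Slepčev, 2015). We treat the points as deterministic.

Each $d_{ij}$ is observed without noise, independently with probability $p$. The observed pairs form a graph $G$. We assume $np\ge(1+\epsilon_0)L$ for a fixed $\epsilon_0>0$. Then, with high probability,
$$\text{any two vertices of } G \text{ are joined by a path with at most } L \text{ edges}\tag{2}$$
(Chung and Lu, 2001).

### 2.2 ISOMAP

Let $T_{ij}$ be the shortest path distance in $G$ with edge lengths $d_{ij}$. Put
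$$\widetilde D=(T_{ij}^2),\qquad B=-\tfrac12J\widetilde DJ.$$
ISOMAP returns $Y\in\mathbb R^{n\times r}$, with rows $y_i$, formed from the leading $r$ eigenpairs of $B$. Thus $YY^T$ is a nearest positive semidefinite matrix of rank at most $r$ to $B$.

The target is the matrix $Z$ whose rows are the centered points $z_i$. For $\overline D=(g_{ij}^2)$ we have $-\frac12J\overline DJ=ZZ^T$.

## 3 A Random Walk Model for Shortest Paths

Except in Theorem 5(ii), we work in the range
$$c\sqrt L\le\beta\le CL,\tag{3}$$
where $s$ and $1/a$ are bounded.

### 3.1 Model Description

Rescale by setting $x_i=\beta z_i$ and $K=\beta U$. Let $\kappa=1/(r!\,\omega_r)$, so that $np=\kappa\beta^r$. A vertex then has on average $\kappa$ neighbors per unit volume of $K$.

A *walk* $\gamma$ is any sequence of vertices, and a *path* is a walk without repetitions. We write $|\gamma|$ for its number of steps and $\ell(\gamma)$ for the length of the polygon through its points $x_i$. Let $\tau_{ij}$ be the least $\ell(\gamma)$ over paths of $G$ from $i$ to $j$. Then $\beta T_{ij}\le\tau_{ij}$, with equality for flat data.

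The Fourier transform of $e^{-\theta|w|}$ is a multiple of the Poisson kernel. Analytic continuation gives
$$
\Lambda(\theta,\xi):=\kappa\int_{\mathbb R^r}e^{-\theta|w|+\langle\xi,w\rangle}dw=\frac{\theta}{(\theta^2-|\xi|^2)^{(r+1)/2}},\qquad|\xi|<\theta.\tag{4}
$$
A *tilt* is a pair $(\theta,\xi)$ with $\Lambda(\theta,\xi)=1$ and $\nu:=|\xi|/\theta\le\nu_0$, where $\nu_0<1$ is a constant chosen below. For a tilt, $\theta=(1-\nu^2)^{-(r+1)/(2r)}\ge1$. Put
$$H(w)=\theta|w|-\langle\xi,w\rangle\ge(1-\nu_0)|w|,$$
and let $H(\gamma)$ be the sum of $H$ over the increments of $\gamma$. Let $X$ have the probability density $\kappa e^{-H}$. Differentiating (4) gives
$$
\mathbf m:=\mathbb E(X,|X|)=\frac{\big((r+1)\xi/\theta,\ r+\nu^2\big)}{\theta(1-\nu^2)}\in\mathbb R^{r+1}.
$$

For a pair $i,j$, the maximizer in $F(a,g_{ij})$ solves
$$\nu(1-\nu^2)^{-\frac{r-1}{2r}}=\frac r{r+1}\,\frac{g_{ij}}a.$$
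Since $r\ge2$ and $1/a$ is bounded, we can choose $\nu_0<1$ above all these maximizers. The *tilt of the pair* has this value of $\nu$, with $\xi$ pointing along $x_j-x_i$. Writing $t^*_{ij}=\beta F(a,g_{ij})\in[L,CL]$, substitution gives
$$
\theta t_{ij}^*-\langle\xi,x_j-x_i\rangle=L,\qquad (x_j-x_i,\ t^*_{ij})=\frac Lr\,\mathbf m.\tag{5}
$$
Expanding (1) as $a\to\infty$ gives, uniformly for bounded $g$,
$$
F(a,g)^2=a^2+\frac r{r+1}g^2+O(a^{-2}).\tag{6}
$$

### 3.2 Model Interpretation

The following picture is only motivation. The number of vertices within scaled distance $t$ of a given vertex grows like $e^t$. Reaching one prescribed vertex therefore takes scaled length about $L$, or $a$ in the original units.

When $a$ is large, this length is spent on about $L/r$ short edges. They form a random walk whose total variance per coordinate is $s$ in the original units. Asking the walk to travel a distance $g$ costs a factor $e^{-g^2/(2s)}$, so
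$$\beta T\approx L+\frac{g^2}{2s}.$$
Squaring gives the law (6). A shortcut across the manifold would add scaled length of order $\beta$, which is much more than $1/s$. Hence shortcuts are not used.

## 4 Error Bounds Under Uniform Sampling

Let $M(i,j,t)$ be the sum of $p^{|\gamma|}$ over walks from $i$ to $j$ with $1\le|\gamma|\le L^2$ and $\ell(\gamma)\le t$. For a given tilt, put
$$
\zeta(i,j,t)=s^{-r/2}n^{-1}e^{\theta t-\langle\xi,x_j-x_i\rangle}.
$$
Closeness to the boundary is measured by
$$\delta_{ij}=\beta^{-1}+\operatorname{dist}(\{z_i,z_j\},\partial U).$$
Let $Q_s(z,z')$ be the transition density at time $s$ of standard Brownian motion killed on leaving $U$. The first step estimates the mean number of short paths.

**Lemma 1.** *There is a constant $C_0\ge1$ such that the following hold, uniformly over tilts.*

1. *For $t\ge0$, we have $M(i,j,t)\le C\,(L/(1+t))^{r/2}\zeta(i,j,t)$.*
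2. *If $|(x_j-x_i,t)-(L/r)\mathbf m|\le\sqrt L$, then $M(i,j,t)\ge c\,\delta_{ij}^{C_0}\zeta(i,j,t)$.*
3. *If $s\to s_0>0$, $t-L\to\lambda\in\mathbb R$, and $z_i,z_j$ tend to interior points $z,z'$, then $M(i,j,t)\to e^\lambda Q_{s_0}(z,z')/r$.*

The second step shows that short paths are nearly independent, except near their endpoints.

**Lemma 2.** *Fix a tilt. Let $\mathcal S$ be a set of $L^{O(1)}$ vertices containing disjoint sets $\mathcal A,\mathcal B$. For $u\in\mathcal A$ and $v\in\mathcal B$, let $t_{uv}\ge L/2$ satisfy $\theta t_{uv}-\langle\xi,x_v-x_u\rangle\le L+O(1)$.*

*Let $N$ count the paths of $G$ from some $u\in\mathcal A$ to some $v\in\mathcal B$ that have between $2$ and $L^2$ edges, no interior vertex in $\mathcal S$, and length at most $t_{uv}$. With $\zeta_{uv}=\zeta(u,v,t_{uv})$, put*
$$
\mu=\sum_{u,v}M(u,v,t_{uv}),\qquad \Delta=\sum_u\Big(\sum_v\zeta_{uv}\Big)^2+\sum_v\Big(\sum_u\zeta_{uv}\Big)^2.
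$$
*Then*
$$
\mathbb EN=\mu+O(n^{-1/2}),\qquad \operatorname{Var}N\le\mu+C\Delta+O(n^{-1/2}),
$$
$$
|\mathbb P(N=0)-e^{-\mu}|\le C\Delta+o(1).
$$
*The constant $C$ does not depend on the implied constants in the hypotheses.*

Together, the lemmas locate $\tau_{ij}$.

**Proposition 3.** *For every $q\ge1$, all $i\ne j$ and $1\le\lambda\le L^4$,*
$$
\mathbb P(\tau_{ij}>t^*_{ij}+\lambda)\le C_q\,\delta_{ij}^{-2C_0}\lambda^{-q},\qquad
\mathbb P(\tau_{ij}\le t^*_{ij}-\lambda)\le Cs^{-r/2}e^{-\lambda/2}+n^{-1}.
$$

The next result rules out shortcuts and bounds the effect of curvature.

**Proposition 4.** *If $a\to\infty$, then for each pair $i\neq j$, with probability at least $1-2e^{-\sqrt\beta}$,*
$$\beta T_{ij}\ge\min\{t^*_{ij},\ \tau_{ij}-C\}.$$

We can now describe the shortest path distances.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and fix $q\ge1$.*

*(i) Assume (3), and assume that the data are flat or that $a\to\infty$. Then*
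$$\|T_{ij}-F(a,g_{ij})\|_{(q)}=O_{\mathbb P}\big(\beta^{-1}\log(2+1/s)\big).$$

*(ii) If $np/L^r\to\infty$, then $\|T_{ij}-d_{ij}\|_{(q)}\to0$ in probability.*

The bound in (i) is small enough to survive multiplication by $a$ when $s\to0$. This gives the main result.

**Theorem 6.** *Let Assumptions 1 and 2 hold. Suppose that $np/L^{r/2}\to\infty$ and $np/L^r\to0$, and put $\varepsilon_n=s\log(1/s)+a^{-2}$. Then $\varepsilon_n\to0$,*
$$
\Big\|T_{ij}^2-a^2-\frac r{r+1}g_{ij}^2\Big\|_{(2)}=O_{\mathbb P}(\varepsilon_n),\tag{7}
$$
*and the output of ISOMAP satisfies*
$$
\min_{O^TO=I_r}\ \frac1{\sqrt n}\Big\|Y-\sqrt{\frac r{r+1}}\,ZO\Big\|=O_{\mathbb P}(\varepsilon_n).\tag{8}
$$

For a surface, the theorem applies when the number $m$ of observed distances satisfies $n\log n\ll m\ll n\log^2n$.

The upper exponent cannot be increased. Under Theorem 5(ii), $B$ differs from the centered Gram matrix of the ambient points by $o_{\mathbb P}(n)$ in Frobenius norm. The output is then asymptotically an affine image of those points, and no affine map unrolls a Swiss roll.

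## 5 The Critical Sample Size and the Initial Estimator

### 5.1 The Heat Kernel Limit

The lower exponent is also optimal. Let $\mathcal J$ be the projection of $L^2(U)$ onto the functions of mean zero. We identify a kernel with its integral operator.

**Theorem 7.** *Let the data be flat, let Assumption 2 hold, and suppose that $s\to s_0\in(0,\infty)$.*

*(i) Let $\mathcal I,\mathcal I'$ be disjoint sets of vertices of fixed size, whose positions converge to interior points $z_i^\infty$. Jointly over $(i,j)\in\mathcal I\times\mathcal I'$,*
$$
\beta T_{ij}-L\ \xrightarrow{d}\ \log\frac{r\,E_{ij}}{Q_{s_0}(z_i^\infty,z_j^\infty)\,W_iW_j}.
$$
*All the variables $E_{ij},W_i,W_j$ are independent. The $E_{ij}$ are standard exponential, and the $W$'s are positive with a common law depending only on $r$.*

*(ii) The kernel $B_{\pi(z)\pi(z')}$ converges in operator norm, in probability, to*
$$\mathcal K=\frac{rs_0}{r+1}\,\mathcal J(\log Q_{s_0})\mathcal J.$$

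*(iii) If $U=[0,1]^r$, there is $c>0$ such that, with high probability, every affine map $f$ satisfies $n^{-1}\sum_i|f(y_i)-z_i|^2\ge c$.*

For flat planar data, Theorems 5–7 cover, along subsequences, the whole range $np\ge(1+\epsilon_0)\log n$.

### 5.2 Consequences for the Convex Model

Let $\overline P_1$ and $\widetilde P_1$ hold the leading $r$ eigenvectors of $-J\overline DJ$ and $-J\widetilde DJ$. Let $\overline\lambda_r$ be the $r$th eigenvalue of the former. The initial estimator enters the error bound of Ding and Qi through
$$\alpha(\rho_2)=(2r)^{-1/2}\|\overline P_1\overline P_1^T-\rho_2\widetilde P_1\widetilde P_1^T\|.$$
They show that $\rho_2=1$ is better than $\rho_2=0$ and $\rho_2=2$, provided that $\|\widetilde D-\overline D\|<\overline\lambda_r/2$.

**Corollary 8.** *Under the hypotheses of Theorem 6, $\alpha(1)=O_{\mathbb P}(\varepsilon_n)$, while $\alpha(0)$ and $\alpha(2)$ tend to $1/\sqrt2$ in probability. However, with high probability,*
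$$
\frac{\|\widetilde D-\overline D\|}{\overline\lambda_r}\asymp a^2\to\infty,\qquad \frac{\operatorname{Tr}(YY^T)}{\operatorname{Tr}B}\asymp a^{-2}\to0.
$$

Thus ISOMAP supplies an asymptotically exact subspace, although it violates their sufficient condition by an unbounded factor. The last ratio is the formula for the EDM score. It tends to zero while the shape is recovered, so a low score need not indicate a poor embedding.

## 6 Conclusions

Under uniform sampling, ISOMAP can succeed although its path lengths do not approximate the distances. Between the average degrees $(\log n)^{r/2}$ and $(\log n)^r$, shortest paths diffuse along the manifold, and cMDS extracts the squared geodesic distance from the cost of that diffusion.

The rates are logarithmic, and we make no claim about moderate $n$. The proofs use noiseless distances and uniform density, so they do not contradict the poor performance reported on real social networks. Nonuniform densities, and the range $\log n\ll np\ll(\log n)^{r/2}$ for $r\ge3$, are not treated here.

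## Appendix A. Proof of Lemma 1

**From sums to integrals.** For $x,y\in K$, define
$$
V_k(x,y,t)=\kappa^k\operatorname{vol}\{(y_1,\dots,y_{k-1})\in K^{k-1}:\ \ell(x,y_1,\dots,y_{k-1},y)\le t\},
$$
and let $V=\sum_{1\le k\le L^2}V_k$. The map in Assumption 2 moves scaled points by at most $CL^{-3}$. Hence
$$
\frac{\beta^r}nV(x_i,x_j,t-C/L)\le M(i,j,t)\le\frac{\beta^r}nV(x_i,x_j,t+C/L).\tag{9}
$$
We will also use $\beta^rL^{-r/2}\asymp s^{-r/2}$.

Let $S_k$ be a sum of $k$ independent copies of $(X,|X|)$. For large $k$ it has a density $f_k$, as shown below. Let $f_k^K(x;y,t)$ be the density of $(x,0)+S_k$ on the event that the spatial part of the walk stays in $K$. Then
$$
V_k(x,y,t)=\int_0^te^{\theta t'-\langle\xi,y-x\rangle}f_k^K(x;y,t')\,dt'.\tag{10}
$$
Null sets of $y$ cause no difficulty, because $V_k(x,y',t)\le V_k(x,y,t+|y-y'|)$.

**Facts about the random walk.** For the tilt $(1,0)$, formula (4) shows that the characteristic function of $(X,|X|)$ at $(\eta,\eta_0)$ has modulus
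$$
\frac{|1-\mathrm i\eta_0|}{\big(|1-\mathrm i(\eta_0+|\eta|)|\;|1-\mathrm i(\eta_0-|\eta|)|\big)^{(r+1)/2}}\le\big(1+(|\eta_0|+|\eta|)^2\big)^{-(r-1)/4}.
$$
Some power of this is integrable, so some $f_{k_0}$ is bounded. Every tilted step law is at most a constant times a fixed dilation of the untilted law. Hence $f_{k_0}$ is bounded uniformly over tilts.

The step laws form a compact family in total variation. Their third moments are bounded, and their covariances $\Sigma$ are nonsingular. The Fourier proof of the local limit theorem (Bhattacharya and Ranga Rao, 1976, Theorem 19.1) therefore applies uniformly:
$$
\sup_w\big|k^{(r+1)/2}f_k(k\mathbf m+\sqrt k\,w)-\varphi_\Sigma(w)\big|\to0,\tag{11}
$$
where $\varphi_\Sigma$ is the centered Gaussian density. We use three consequences.

(a) For $k$ at least a constant $k_1$,
$$f_k(w)\le Ck^{-(r+1)/2}\big(1+|w-k\mathbf m|^2/k\big)^{-1}.$$
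Indeed, one half of the walk must carry at least half of the deviation. Apply Chebyshev's inequality to that half and (11) to the other.

(b) Conditioned on $S_k=k\mathbf m+\sqrt k\,w$, with $w$ and the tilt convergent, the centered and rescaled walk converges to a Brownian bridge with covariance $\Sigma$ (compare Liggett, 1968). On the first two thirds of the time interval, (11) shows that the conditioned law has a bounded, convergent density with respect to the free walk. Donsker's theorem gives convergence there, and time reversal handles the remaining third.

(c) Fix $A,\epsilon>0$. Suppose that $e(0)=0$ and $|e(m)-e(m')|\le A\sqrt{|m-m'|}$. For large $k$, the density of $S_k$ at $k\mathbf m+e(k)$, restricted to the event
$$\max_{m\le k}|S_m-m\mathbf m-e(m)|\le\epsilon\sqrt k,$$
is at least $ck^{-(r+1)/2}$. This follows from (11), (b) and the full support of the Brownian bridge. The constant is uniform because the rescaled curves $e$ lie in a compact set.

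**Part 1.** Put $\theta'=\theta-(1-\nu_0)/2$. Markov's inequality gives
$$V_k\le\kappa e^{\theta't-\langle\xi,y-x\rangle}\Lambda(\theta',\xi)^{k-1}.$$
For a small constant $c_1$, the terms with $k\le k_1+c_1t$ therefore sum to at most $Ce^{-ct}e^{\theta t-\langle\xi,y-x\rangle}$. For the other terms, (a) gives
$$
\sum_{k>k_1+c_1t}f_k(y-x,t')\le\frac C{(1+t)^{r/2}}\sum_{k\ge1}\frac{k^{-1/2}}{1+(t'-k\,\mathbb E|X|)^2/k}\le\frac C{(1+t)^{r/2}}.
$$
Now apply (10) and (9).

**Part 2.** The depth $\operatorname{dep}(x)=\operatorname{dist}(x,\partial K)$ is concave on $K$. Fix $x_*$ with $\operatorname{dep}(x_*)\ge c\beta$, and a large constant $\rho_0$. Moving a bounded distance from $x_i$ and $x_j$ toward $x_*$, we find two unit balls whose points have depth at least
$$\rho=\max\{\rho_0,\ \beta\delta_{ij}/2\}.$$
Spend the first and last steps on entering and leaving these balls. This costs a constant factor and a bounded length.

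It now suffices to show that
$$f_k^K(x;y,t')\ge c\,\delta_{ij}^{C_0}k^{-(r+1)/2}\tag{12}$$
for $x,y$ in these balls, $|k-L/r|\le\sqrt L$ and $t'=t+O(1)$. Summing (10) over these $k$ then proves Part 2.

Define a guiding curve $\psi$ by
$$
w_m=x+\frac mk(y-x),\qquad \psi(m)=w_m+\frac{c_2\sqrt{\min(m,k-m)}}\beta\,(x_*-w_m).
$$
By (3), we can choose $c_2$ so that the last coefficient is at most $1/2$. Concavity gives
$$\operatorname{dep}\psi(m)\ge\rho/2+c\sqrt{\min(m,k-m)}.$$
Put $\Psi(m)=(\psi(m),mt'/k)$. Since $|(y-x,t')-k\mathbf m|\le C\sqrt k$, the curve $\Psi(m)-m\mathbf m$ satisfies the Hölder condition in (c).

Split $[0,k]$ into halves, and keep bisecting the two outermost blocks until their lengths are at most $\rho^2$. This creates at most $C+C\log^+(1/\delta_{ij})$ blocks. All of them are long, because $\rho_0$ is large, and adjacent blocks have comparable lengths. On a block of length $b$ we have $\operatorname{dep}\psi\ge c_3\sqrt b$.

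At each division point, require the walk to be within $c_3\sqrt b/4$ of $\Psi$, where $b$ is the shorter adjacent length. Apply (c) on each block, adding to $\Psi$ the linear interpolation of the two endpoint displacements. A block of length $b$ is then traversed inside $K$ with density at least $cb^{-(r+1)/2}$.

Integration over the positions at the division points cancels all but one of these powers, at the cost of a constant per block. The remaining power is at least $k^{-(r+1)/2}$. This proves (12).

**Part 3.** Use the tilt $(1,0)$. Then $\mathbf m=(0,r)$ and $\Sigma=\operatorname{diag}((r+1)I_r,\ r)$. For $k=L/r+O(\sqrt L)$ we have $(r+1)k/\beta^2\to s_0$. Staying in a convex body is a continuity event for a Brownian bridge between interior points. Hence (11) and (b) give, for $t'=L+O(1)$,
$$
f^K_k(x_i;x_j,t')=\beta^{-r}\big(Q_{s_0}(z,z')+o(1)\big)\frac{e^{-(t'-rk)^2/(2rk)}}{\sqrt{2\pi rk}}.
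$$
The last fraction sums over $k$ to $1/r+o(1)$. The estimates in Part 1 show that the ranges $|k-L/r|>A\sqrt L$ and $t'<t-A$ contribute a proportion that vanishes as $A\to\infty$. Now (10) and (9) give the limit. ∎

## Appendix B. Proof of Lemma 2

If $\log f$ has a bounded Lipschitz constant, Assumption 2 gives
$$p\sum_jf(x_j-x_i)\le(1+CL^{-3})\,\kappa\int f.\tag{13}$$
For $f=e^{-\lambda H}$, formula (4) gives $\kappa\int f=\lambda^{-r}$. Sum successively over the interior vertices of a walk, and use $H\ge0$ on its last step. For any $u,v$, this yields
$$
\sum_{\gamma:u\to v,\ 1\le|\gamma|\le L^2}p^{|\gamma|}e^{-H(\gamma)}\le CL^2p=n^{-1+o(1)}.\tag{14}
$$
By the hypothesis on $t_{uv}$, every walk counted in $\mu$ satisfies
$$1\le O(n)\,e^{-H(\gamma)}.\tag{15}$$

**The mean.** A walk with an interior vertex in $\mathcal S$ splits into two walks with endpoints in $\mathcal S$. A walk with a repeated vertex splits into a closed walk and a walk from $u$ to $v$. In each case, (15) and two applications of (14) bound the total weight by $n^{-1+o(1)}$. Single edges also contribute $n^{-1+o(1)}$. This proves the formula for $\mathbb EN$.

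**Overlapping paths.** Let $\Delta'$ be the sum of $p^{|\gamma\cup\gamma'|}$ over ordered pairs of distinct admissible paths that share an edge. Divide the edges of $\gamma'$ outside $\gamma$ into maximal runs. There is at least one run.

Suppose there are $b\ge2$ runs. Their endpoints, and those of $\gamma'$, lie in $\gamma\cup\mathcal S$ and determine the shared parts. For fixed $\gamma$, (14) and (15) bound the total weight of the new edges by
$$O(n)\sum_{b\ge2}\big(L^{O(1)}p\big)^b=n^{-1+o(1)}.$$
Since $\mu\le n^{o(1)}$, these pairs contribute $O(n^{-1/2})$.

Suppose there is one run. Interior vertices avoid $\mathcal S$, so the two paths have a common initial part $\sigma$ and a common final part $\sigma'$, at least one of which contains an edge. In particular, they share an endpoint. Given $\sigma,\sigma'$ and the endpoints $u,v$ of one path, Part 1 of Lemma 1 bounds the total weight of its middle part by
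$$
C\zeta_{uv}\big(1+\ell(\sigma)+\ell(\sigma')\big)^{r/2}e^{-H(\sigma)-H(\sigma')}\le C\zeta_{uv}\,e^{-\frac34(H(\sigma)+H(\sigma'))}.\tag{16}
$$
Use this bound for both paths. Since $(2/3)^r<1/2$, (13) gives
$$\sum_\sigma p^{|\sigma|}e^{-\frac32H(\sigma)}\le2$$
for walks with a given first vertex, and likewise for walks with a given last vertex. Thus $\Delta'\le C\Delta+O(n^{-1/2})$.

Finally, $\operatorname{Var}N\le\mathbb EN+\Delta'$. The inequalities of Harris and Janson (Janson et al., 2000, Section 2.2) give
$$e^{-\mathbb EN/(1-p)}\le\mathbb P(N=0)\le e^{-\mathbb EN+\Delta'/2},$$
which proves the last assertion. ∎

## Appendix C. Proof of Proposition 3

**Lower tail.** Applying (13) to $f(w)=e^{-2|w|}$ gives
$$
\mathbb P(\text{some path of } G \text{ from } i \text{ has length at most } t \text{ and at least } k \text{ edges})\le e^{2t}3^{-k}.\tag{17}
$$
We may therefore ignore paths with more than $L^2$ edges. The remaining probability is at most $M(i,j,t^*_{ij}-\lambda)$. Use Part 1 of Lemma 1 with the tilt of the pair. By (5), this quantity is at most $Cs^{-r/2}(1+\lambda)^{r/2}e^{-\lambda}$.

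**Upper tail.** Fix an integer $h$, and let $b\le L^{1/4}$ be a large integer. Try to grow disjoint complete $b$-ary trees of depth $h$ from $i$ and $j$, using edges of scaled length at most $b$.

By convexity and Assumption 2, the number of available children at each step is binomial with mean at least $cb^r\ge2b$. The construction therefore fails with probability at most $Cb^he^{-cb}$. It examines only pairs that contain a non-leaf vertex of the trees.

On success, apply Lemma 2 with the tilt of the pair. Let $\mathcal S$ consist of the tree vertices, and let $\mathcal A,\mathcal B$ be the two sets of leaves. The paths counted by $N$ use only unexamined pairs. Define $t_{uv}$ by
$$\theta t_{uv}-\langle\xi,x_v-x_u\rangle=L.$$
Then
$$|t_{uv}-t_{ij}^*|\le2hb,\qquad \zeta_{uv}=s^{-r/2}\ge c,\qquad \delta_{uv}\ge\delta_{ij}/(1+hb).$$
By (5), Parts 1 and 2 of Lemma 1 apply. They give
$$
c_h(\delta_{ij}/b)^{C_0}b^{2h}s^{-r/2}\le\mu\le Cb^{2h}s^{-r/2},\qquad \Delta=2b^{3h}s^{-r}.
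$$
If $N>0$, then $\tau_{ij}\le t_{ij}^*+4hb$. Chebyshev's inequality therefore yields
$$\mathbb P(\tau_{ij}>t^*_{ij}+4hb)\le C_h\,\delta_{ij}^{-2C_0}\,b^{2C_0-h}.$$
Take $h\ge2C_0+16q$ and $b=\lfloor\lambda^{1/16}\rfloor$. This proves the bound for large $\lambda$, and bounded $\lambda$ is absorbed into $C_q$. ∎

## Appendix D. Proof of Proposition 4

Let $\tilde\ell(\gamma)$ be $\beta$ times the observed length of $\gamma$. Define
$$
e(w)=\min\{C_\phi|w|^3\beta^{-2},\ (1-c_\phi)|w|\},\qquad \chi(w)=\min\{|w|^3\beta^{-3/2},\ c_\phi|w|/2\}.
$$
Extend both functions to paths by summing over increments. Assumption 1 gives $\ell(\gamma)-\tilde\ell(\gamma)\le e(\gamma)$.

Since $a\to\infty$, the tilt of the pair tends to $(1,0)$ uniformly. Hence $H':=H-\theta e-\chi$ satisfies $H'(w)\ge c_\phi|w|/4$. It has a bounded Lipschitz constant, and
$$
\kappa\int e^{-H'}\le1+\kappa\int\big(\theta e(w)+\chi(w)\big)e^{-c_\phi|w|/4}\,dw\le1+C\beta^{-3/2}.
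$$

Consider paths of $G$ from $i$ to $j$ with $\tilde\ell(\gamma)\le t^*_{ij}$. They satisfy $\ell(\gamma)\le t^*_{ij}/c_\phi$. By (17), they all have at most $CL$ edges, except with probability $1/n$. By (5), they also satisfy $H'(\gamma)\le L-\chi(\gamma)$.

By (13), the expected number of such paths with at most $CL$ edges and $\chi(\gamma)\ge A\sqrt\beta$ is at most
$$
ne^{-A\sqrt\beta}\cdot CLp\,\exp(CL\beta^{-3/2}).
$$
Since $L\le C\beta^2$, this is at most $e^{-\sqrt\beta}$ for a large constant $A$.

Outside these exceptional events, every path considered has $\chi(\gamma)<A\sqrt\beta$. An increment for which the second term defines $\chi$ would have $\chi(w)\ge c\beta^{3/4}$, so there is no such increment. It follows that $\sum|w|^3<A\beta^2$ along the path. Hence $\ell(\gamma)-\tilde\ell(\gamma)\le C_\phi A$, which proves the claim. ∎

## Appendix E. Proofs of Theorems 5 and 6 and Corollary 8

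**Theorem 5(i).** Put $R_{ij}=\min\{\beta T_{ij}-t^*_{ij},L^3\}$. By (2), with high probability the truncation affects no pair.

Since $\beta T_{ij}\le\tau_{ij}$, Proposition 3 bounds every fixed moment of the positive part $R_{ij}^+$ by a constant times $\delta_{ij}^{-2C_0}$. Apply this to the moment of order $4C_0q$. Jensen's inequality then gives
$$\mathbb E(R_{ij}^+)^q\le C_q\delta_{ij}^{-1/2}.$$
The average of $\delta_{ij}^{-1/2}$ is bounded, by Assumption 2 and the integrability of $\operatorname{dist}(z,\partial U)^{-1/2}$ over a convex body.

The negative part is at most $CL$. Its tail is bounded by Proposition 3, together with Proposition 4 for curved data. We obtain
$$\mathbb E\|R_{ij}\|_{(q)}^q\le C_q\log^q(2+1/s),\tag{18}$$
which proves (i).

**Theorem 5(ii).** The triangle inequality gives $T_{ij}\ge d_{ij}$. Fix a small $\epsilon>0$. We may couple $G$ to contain two independent Bernoulli graphs $G_1,G_2$, each with parameter $a=\epsilon$.

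Let $z_i,z_j$ be at distance at least $\epsilon$ from $\partial U$. With high probability, $G_2$ has an edge $uv$ with $g_{iu},g_{jv}\le\epsilon/2$. Since $F(\epsilon,g)\le\epsilon+g$, Proposition 3 applied to $G_1$ gives $T_{iu},T_{jv}\le2\epsilon$ with high probability. Thus $T_{ij}\le d_{ij}+5\epsilon$ for all but a fraction $O(\epsilon)+o_{\mathbb P}(1)$ of the pairs.

Part (i), applied to $G_1$ with flat lengths, gives $\|T_{ij}\|_{(2q)}\le C+o_{\mathbb P}(1)$ with $C$ independent of $\epsilon$. Apply the Cauchy–Schwarz inequality to the exceptional pairs, and let $\epsilon\to0$. ∎

**Theorem 6.** The hypotheses say that $s\to0$ and $a\to\infty$. Write
$$T^2-F^2=2F(T-F)+(T-F)^2.$$
We have $F\le Ca$ and $a/\beta=rs/(r+1)$. Theorem 5(i) with $q=4$, together with (6), gives (7).

The constant term in (7) contributes $a^2J/2$ to $B$. Its norm is $O(L\sqrt n)=o(n\varepsilon_n)$. With $Z'=\sqrt{r/(r+1)}\,Z$, it follows that
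$$\|YY^T-Z'Z'^T\|\le2\|B-Z'Z'^T\|=O_{\mathbb P}(n\varepsilon_n).$$
Lemma 5.4 of Tu et al. (2016) states that
$$
\min_{O^TO=I_r}\|Y-Z'O\|^2\le\frac{\|YY^T-Z'Z'^T\|^2}{2(\sqrt2-1)\,\sigma_r(Z')^2},
$$
where $\sigma_r$ is the smallest singular value. The matrix $Z^TZ/n$ converges to the covariance of the uniform law on $U$, so $\sigma_r(Z')^2\asymp n$. This proves (8). ∎

**Corollary 8.** By (8) and $\sigma_r(Z)\asymp\sqrt n$, the projections onto the column spaces of $Y$ and $Z$ differ by $O_{\mathbb P}(\varepsilon_n)$. This gives the statements about $\alpha$. By (7),
$$\|\widetilde D-\overline D\|\sim na^2,\qquad \operatorname{Tr}B=\frac1{2n}\sum_{i,j}T_{ij}^2\sim\frac{na^2}2$$
in probability. Both $\overline\lambda_r$ and $\operatorname{Tr}(YY^T)$ are of order $n$. ∎

## Appendix F. Proof of Theorem 7

We use the tilt $(1,0)$ and write $Q=Q_{s_0}$.

**Part (i).** Consider the branching random walk in which the displacements of the children of each particle form a Poisson process of intensity $\kappa$ on $\mathbb R^r$. Let $\ell_u$ be the length of the ancestral line of a particle $u$.

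By (4), the sum of $e^{-\ell_u}$ over generation $h$ is a martingale of mean one. Its $h$th increment has variance $2^{-rh}$, so it converges in $L^2$ to a variable $W$ of mean one. The root has infinitely many children, and $W=0$ forces all their independent limits to vanish. Hence $W>0$ almost surely.

Fix real numbers $\lambda_{ij}$ and an integer $h$. From each root in $\mathcal I\cup\mathcal I'$, explore $G$ for $h$ generations along edges of scaled length at most $h$. By Assumption 2 and the Poisson limit of the binomial law, the explored graph is a forest with high probability. It converges in law to independent copies of the branching walk, restricted to $h$ generations and steps of length at most $h$.

Let $W_i^h$ be the sum of $e^{-\ell_u}$ over generation $h$ in tree $i$. The restriction on steps removes expected mass at most $h\,\mathbb P(|X|>h)$. Hence the $W_i^h$ converge in law to independent copies of $W$, as $n\to\infty$ and then $h\to\infty$.

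Condition on the forest, and let $\mathcal S$ be its vertex set. Apply Lemma 2, with $\mathcal A$ and $\mathcal B$ the vertices of generation $h$ above $\mathcal I$ and $\mathcal I'$ respectively. For $u$ in tree $i$ and $v$ in tree $j$, take
$$t_{uv}=L+\lambda_{ij}-\ell_u-\ell_v.$$
Part 3 of Lemma 1 gives
$$
\mu=\frac1r\sum_{i,j}e^{\lambda_{ij}}Q(z_i^\infty,z_j^\infty)W_i^hW_j^h+o_{\mathbb P}(1).
$$
Moreover,
$$
\Delta\le C\Big(\sum_{u\in\mathcal A\cup\mathcal B}e^{-2\ell_u}\Big)\Big(\sum_{i\in\mathcal I\cup\mathcal I'}W_i^h\Big)^2.
$$
In the limiting forest the first factor has mean at most $C2^{-rh}$. So $\Delta\to0$ in probability in the iterated limit.

If $N>0$, then $\tau_{ij}\le L+\lambda_{ij}$ for some pair. We show that the converse fails with vanishing probability. Take a path of $G$ from $i$ to $j$ of length at most $L+\lambda_{ij}$. By (17), we may assume that it has at most $L^2$ edges. Cut it at its vertices in $\mathcal S$. The pieces other than forest edges use only unexamined pairs.

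By (14) and (15), paths with two or more such pieces occur with conditional probability $n^{-1+o(1)}$. Otherwise there is a single piece, from some $u$ in tree $i$ to some $v$ in tree $j$. We may again disregard single edges. If both $u$ and $v$ have generation $h$, the piece is counted by $N$.

In the remaining case, the piece begins or ends with an edge longer than $h$. By (16) and (13), the conditional expected number of these pieces is at most
$$Ce^{-h/4}\sum_{u,v}e^{-\ell_u-\ell_v},$$
where $u$ ranges over the trees rooted in $\mathcal I$ and $v$ over those rooted in $\mathcal I'$. In the limiting forest this has mean at most $C(h+1)^2e^{-h/4}$, which tends to zero.

We conclude that
$$
\mathbb P(\tau_{ij}-L>\lambda_{ij}\text{ for all }i,j)\to\mathbb E\exp\Big(-\frac1r\sum_{i,j}e^{\lambda_{ij}}Q(z_i^\infty,z_j^\infty)W_iW_j\Big).
$$
This is (i).

**Part (ii).** Put $\widehat R_{ij}=\min\{\tau_{ij}-L,L^3\}$ for $i\ne j$, and $\widehat R_{ii}=0$. Here $t_{ij}^*=L+O(1)$. By (18), all moments of $\widehat R_{\pi(z)\pi(z')}$ are bounded in $n$ when $z,z'$ are independent and uniform on $U$.

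By Fatou's lemma, the limit in (i) has all moments as well. The variables $E_{ij},W_i,W_j$ are independent of the positions, so $\log Q\in L^q(U\times U)$ for every $q$.

Define
$$R(z,z')=\widehat R_{\pi(z)\pi(z')}+\log Q(z,z').$$
Since $\langle f,\mathcal Jf'\rangle=\frac12\iint(f(w)-f(w'))(f'(w)-f'(w'))\,dw\,dw'$, we have
$$
\operatorname{Tr}(\mathcal JR\mathcal J)^4=\frac1{16}\int_{U^8}\prod_{m=1}^4\Big[R(w_m,w_{m+1})-R(w_m,w'_{m+1})-R(w'_m,w_{m+1})+R(w'_m,w'_{m+1})\Big],
$$
with indices modulo $4$.

Apply (i) with the points of odd index in $\mathcal I$ and those of even index in $\mathcal I'$. In each bracket, the terms $\log W$ cancel. The four brackets therefore converge to alternating sums of disjoint groups of the variables $\log E_{ij}$. These sums are independent and have mean zero. The moment bounds give uniform integrability, so
$$\mathbb E\operatorname{Tr}(\mathcal JR\mathcal J)^4\to0.$$
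Thus $\mathcal JR\mathcal J\to0$ in operator norm, in probability.

With high probability, for all $i\neq j$,
$$T_{ij}^2=a^2+\frac{2rs}{r+1}\widehat R_{ij}+\beta^{-2}\widehat R_{ij}^2.$$
After double centering, the first and last terms give operators of norm $O(a^2/n)$ and $O_{\mathbb P}(\beta^{-2})$. This proves (ii).

**Part (iii).** On the cube, $Q$ is a product of the one-dimensional kernels
$$Q^1_s(x,y)=2\sum_{m\ge1}e^{-m^2\pi^2s/2}\sin(m\pi x)\sin(m\pi y),$$
taken at $s=s_0$. Hence $\mathcal K$ is the orthogonal sum of a zero operator and $r$ copies of a compact operator $\mathcal K_1$. Each copy acts on the centered functions of one coordinate.

By the semigroup identity and the strict Cauchy–Schwarz inequality,
$$Q^1_s(x,y)^2<Q^1_s(x,x)\,Q^1_s(y,y)$$
for distinct interior points $x,y$. Testing $\mathcal K_1$ on a difference of two narrow bumps shows that it has a positive eigenvalue. The top eigenspace $\mathcal E$ of $\mathcal K$ therefore has finite dimension at least $r$.

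By (ii) and the spectral gap below $\mathcal E$, every unit vector in the span of the columns of $Y$, viewed as a function on $U$, is uniformly within $o_{\mathbb P}(1)$ of $\mathcal E$. It remains to show that $\mathcal E$ does not contain the centered first coordinate function.

Put
$$k_s(x,y)=\frac{Q^1_s(x,y)}{\sin(\pi x)\sin(\pi y)}.$$
The series shows that $k_s$ extends to a real analytic function that is even in each variable. It is nonnegative, and $k_s(x,\cdot)$ is never identically zero. The identity
$$k_s(x,y)=\int_0^1k_{s/2}(x,w)\,k_{s/2}(w,y)\sin^2(\pi w)\,dw$$
then shows that $k_s>0$ on $[0,1]^2$.

Centering removes the terms $\log\sin(\pi x)$ and $\log\sin(\pi y)$. Thus $\mathcal K_1$ is a multiple of the centered operator with kernel $\log k_{s_0}$, which is smooth and even in $x$. Every function in its range has derivative zero at $x=0$. The function $x-1/2$ does not, so it lies at a positive distance from $\mathcal E$. This proves (iii). ∎
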